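\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cuL}{\mathscr L}
\newcommand{\Par}{\mathsf P}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\de}{\mathrm d}
\newcommand{\wt}{\widetilde}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\bmm}{\boldsymbol m}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sign}{sign}

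\title{One-Phase Message Passing for Ising Spin Glasses\\ with External Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Ising mixed $p$-spin Hamiltonians with exponentially decaying coefficients and an i.i.d.\ external field of finite variance. Sellke proved that if an order parameter $\gamma_*$ is optimizable, then approximate message passing finds a configuration with energy per spin at least $\Par(\gamma_*)-\varepsilon$, where $\Par$ is the Parisi functional. His algorithm runs a fixed-point iteration and then simulates a diffusion.

We give a short proof of this theorem that needs neither step. The non-linearities are chosen by a Gram--Schmidt procedure, and the energy is given by an exact formula. The only specialized inputs are state evolution, a bound on the gradient of the Hamiltonian, and the regularity of the Parisi PDE. The argument also shows that message passing comes within $\varepsilon$ of the infimum in the extended Parisi formula, whether or not this infimum is attained. The number of iterations is independent of the dimension, but we do not bound it in terms of $\varepsilon$.
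\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Mean-field spin glass Hamiltonians are among the few random non-convex functions for which the performance of efficient optimization algorithms can be computed exactly. This paper gives a short proof of the main algorithmic result for Ising models with an external field, which is due to Sellke \cite{Sel24}.

Throughout, we fix non-negative numbers $(c_p)_{p\ge2}$, not all zero, such that the mixture $\xi(z)=\sum_{p\ge 2}c_p^2z^p$ is finite for some $z>1$. We also fix a probability measure $\mathcal L_h$ on $\R$ with finite second moment. With $h_i\sim\mathcal L_h$ and $g_{i_1,\dots,i_p}\sim\mathsf N(0,1)$ all independent, the Hamiltonian is
\[
H_N(\bx)=\sum_{i=1}^N h_ix_i+\wt H_N(\bx),\qquad
\wt H_N(\bx)=\sum_{p\ge2}\frac{c_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^N g_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p}.
\]
The task is to find a point of $\Sigma_N=\{-1,1\}^N$ at which $H_N$ is large.

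Subag \cite{Sub21} treated the spherical version of this problem by moving outward from the origin in small orthogonal steps. On the cube, Montanari \cite{Mon19} introduced incremental approximate message passing (IAMP) for the Sherrington--Kirkpatrick (SK) model. El Alaoui, Montanari and Sellke \cite{AMS21} extended it to general mixtures. Later work on the SK model includes a Hessian-based algorithm \cite{JSS24} and a version of IAMP whose cost is polynomial in the inverse accuracy \cite{HCKO26}. See \cite{Mon26} for a survey.

These algorithms are designed for zero field. Sellke \cite{Sel24} handled a field using two phases of approximate message passing (AMP). The first is a fixed-point iteration modeled on Bolthausen's \cite{Bol14}. The second starts from the approximate fixed point and follows an Euler scheme for a stochastic differential equation. Two-phase algorithms were later used in other models; see for instance \cite{HS24}, where the junction between the phases is simplified. We show that one phase suffices and that no Euler scheme is needed.

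\subsection{Results for Ising Spin Glasses}

Let $\cuL$ be the set of right-continuous functions $\gamma:[0,1)\to[0,\infty)$ such that $\xi''\gamma$ is integrable on $[0,1)$ and has finite total variation on $[0,T]$ for each $T<1$. For $\gamma\in\cuL$, let $\Phi_\gamma$ solve the Parisi PDE
\begin{equation}\label{eq:pde}
\partial_t\Phi_\gamma+\frac{\xi''(t)}2\Big(\partial_{xx}\Phi_\gamma+\gamma(t)(\partial_x\Phi_\gamma)^2\Big)=0,\qquad \Phi_\gamma(1,x)=|x|.
\end{equation}
Take $h\sim\mathcal L_h$ and an independent Brownian motion $B$. Put $W_t=\int_0^t\sqrt{\xi''(s)}\,\de B_s$, so that $\E[W_sW_t]=\xi'(s\wedge t)$. The Parisi SDE and the Parisi functional are
\begin{align}
X_t&=h+W_t+\int_0^t\xi''(s)\gamma(s)\,\partial_x\Phi_\gamma(s,X_s)\,\de s,\label{eq:sde}\\
\Par(\gamma)&=\E[\Phi_\gamma(0,h)]-\frac12\int_0^1t\,\xi''(t)\gamma(t)\,\de t.\label{eq:P}
\end{align}

\begin{definition}[\cite{Sel24}]
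A function $\gamma_*\in\cuL$ is \emph{optimizable} if $q=\inf\{t:\gamma_*(t)>0\}$ lies in $[0,1)$ and
\[
\E\big[\partial_x\Phi_{\gamma_*}(t,X_t)^2\big]=t\qquad\text{for all }t\in[q,1).
\]
\end{definition}

AMP algorithms are reviewed in Subsection~\ref{sub:amp}. We call one \emph{efficient} if its initial law, non-linearities and number of iterations do not depend on $N$. It then uses $O(1)$ evaluations of $\nabla\wt H_N$ and $O(N)$ scalar operations. As in \cite{Sel24}, the one-time cost of preparing the non-linearities is not counted. Ours are trigonometric polynomials, so the algorithm needs no oracle for $\Phi_{\gamma_*}$ while it runs.

\begin{theorem}\label{thm:main}
Let $\gamma_*\in\cuL$ be optimizable and let $\varepsilon>0$. There is an efficient AMP algorithm whose output $\bsig\in\Sigma_N$ satisfies
\[
\lim_{N\to\infty}\mathbb P\left[\,\left|\frac{H_N(\bsig)}N-\Par(\gamma_*)\right|\le\varepsilon\right]=1.
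\]
\end{theorem}

The lower bound on $H_N(\bsig)$ is the main theorem of \cite{Sel24} (Theorem~3 there), under the same hypotheses. The two-sided estimate was anticipated in \cite[Remark~2.10]{Sel24}. By the Parisi formula \cite{AC17,CHL18}, the limit of $\max_{\Sigma_N}H_N/N$ is the minimum of $\Par$ over non-decreasing $\gamma$. Hence the algorithm finds an approximate maximizer whenever that minimizer is optimizable, which is the \emph{no overlap gap} condition of \cite{Sel24}.

The results of \cite{AMS21,Sel24} reach the value
\[
\ALG=\inf_{\gamma\in\cuL}\Par(\gamma)
\]
provided that the infimum is attained. This assumption fails, for example, in pure $p$-spin models with $p\ge3$ and no field \cite[Remark~1.7]{Sel24}. One further lemma removes it.

\begin{theorem}\label{thm:alg}
For all $\xi$ and $\mathcal L_h$ as above and every $\varepsilon>0$, there is an efficient AMP algorithm whose output $\bsig\in\Sigma_N$ satisfies
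\[
\lim_{N\to\infty}\mathbb P\left[\frac{H_N(\bsig)}N\ge\ALG-\varepsilon\right]=1.
\]
\end{theorem}

This complements the theorem of Huang and Sellke \cite{HS25} that Lipschitz algorithms cannot exceed $\ALG$ in even models with constant field. We do not revisit the branching, spherical or hardness results of \cite{Sel24}.

\subsection{Realizing Martingales by Message Passing}

Both theorems follow from a statement that does not involve the Parisi PDE. Let $U$ be uniform on $[0,1)$ and independent of $(h,W)$, and let $\cF_t=\sigma(h,U,(W_s)_{s\le t})$. By a \emph{spin} we mean an $\cF_1$-measurable random variable $S$ with $|S|\le1$. Its \emph{energy} and \emph{profile} are
\[
\cE(S)=\E[S(h+W_1)],\qquad \phi_S(t)=\E\big[\E[S\mid\cF_t]^2\big].
\]
The profile is non-decreasing by Jensen's inequality.

\begin{theorem}\label{thm:realize}
There is a constant $C=C(\xi,\mathcal L_h)$ with the following property. Let $\eta\in(0,1)$, and let $S$ be a spin such that
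\begin{equation}\label{eq:profile}
\phi_S(t)\ge t-\eta\qquad\text{for all }t\in[0,1].
\end{equation}
Then there is an efficient AMP algorithm whose output $\bsig\in\Sigma_N$ satisfies
\[
\lim_{N\to\infty}\mathbb P\left[\,\left|\frac{H_N(\bsig)}N-\cE(S)\right|\le C\sqrt\eta\,\right]=1.
\]
\end{theorem}

The point is that \eqref{eq:profile} is only an inequality. The iterates of the usual IAMP track the martingale $\E[S\mid\cF_t]$, which requires $\phi_S(t)=t$. With a field this equality fails before time $q$, and the first phase of \cite{Sel24} serves to get past that interval. We do not track the martingale. We build an adapted path with orthogonal increments of equal length, and ask only that its \emph{endpoint} be close to $S$. Knowing part of $S$ ahead of time is then harmless, because that part can be used later. The inequality also survives $L^2$ approximation of $S$, up to a change in $\eta$. This is why a density argument can replace the analysis of an Euler scheme.

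\subsection{Relation to Earlier Proofs}

Our proof of Theorem~\ref{thm:main} consists of Sections~\ref{sec:algo} and~\ref{sec:parisi}. It uses the three standard results quoted in Section~\ref{sec:prelim}, all of which are also inputs to \cite{Sel24}. It dispenses with the convergence of the fixed-point iteration, the joining of the two phases, the diffusive limit of the iterates, the cutoff before time $1$, and the Taylor expansion of the energy along the path. The price is that the non-linearities are less explicit.

Several ideas come from earlier work. The use of orthogonal increments to produce a Brownian state evolution is due to \cite{Mon19,AMS21}, following \cite{Sub21}. Steps in auxiliary random directions appear in \cite{Sel24,HS24}, and IAMP algorithms for general adapted controls are constructed for projection pursuit in \cite{MZ24,HSS26}. Lemma~\ref{lem:energy} is familiar for quadratic $\xi$; compare \cite{Mon19,JP24}. We prove it by the radial integration that \cite[Lemma~3.5]{Sel24} applies to the first phase, observing that this works for every AMP iterate. The monotonicity argument at the end of Section~\ref{sec:parisi} is used for a different purpose in \cite[Lemma~7.11]{Sel24}.

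The interpretation of $\gamma$ as a Lagrange multiplier, which underlies Lemmas~\ref{lem:parisi} and~\ref{lem:dual}, comes from \cite[Section~4]{AMS21} and is closely tied to the control representation of \cite{AC15}. The functional $\cE$ appears in the un-inverted Parisi formulas of \cite{Mou23,CGK26}, which are proved by convex duality. For the SK model without field, Mourrat \cite[Equation~(2.3)]{Mou25} writes $\ALG$ as the supremum of $\cE$ subject to $\phi_S(t)=t$, and notes that essentially every such martingale corresponds to an algorithm. Our main contribution is the construction in Subsection~\ref{sub:nonlin}, which works directly under the inequality \eqref{eq:profile}.

\section{Technical Preliminaries}\label{sec:prelim}

For $\bx,\by\in\R^N$ we write $\la\bx,\by\ra_N=\frac1N\sum_ix_iy_i$ and $\|\bx\|_N^2=\la\bx,\bx\ra_N$. Scalar functions act on vectors coordinate by coordinate. For a real random variable $Y$ we write $\|Y\|_2=\E[Y^2]^{1/2}$, and orthogonality of random variables is meant in $L^2$. The notation $x\simeq y$ means that $x-y\to0$ in probability as $N\to\infty$.

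\begin{proposition}[{\cite[Lemma~C.1]{BSZ20}}]\label{prop:grad}
There are $\rho>1$ and $K>0$, depending only on $\xi$, such that with probability tending to $1$,
\[
\sup_{\|\bx\|_N\le\rho}\|\nabla\wt H_N(\bx)\|_N\le K.
\]
\end{proposition}

To pass from radius $1$ to some $\rho>1$, apply the bound to $\wt H_N(\rho\,\cdot)$. Its coefficients $c_p\rho^p$ still decay exponentially when $\rho$ is close to $1$.

\subsection{Approximate Message Passing}\label{sub:amp}

An AMP algorithm is specified by a law $p_0$ on $\R$ with finite second moment and Lipschitz functions $f_k:\R^{k+1}\to\R$ for $0\le k\le\ell$. Its \emph{state evolution} is a random vector $(Z^0,\dots,Z^{\ell+1})$. Here $Z^0\sim p_0$, and $(Z^1,\dots,Z^{\ell+1})$ is a centered Gaussian vector independent of $Z^0$, with covariance given recursively by
\begin{equation}\label{eq:se}
\E[Z^{j+1}Z^{k+1}]=\xi'\big(\E[M^jM^k]\big),\qquad M^k=f_k(Z^0,\dots,Z^k).
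\end{equation}
We consider only continuously differentiable $f_k$ with $\|M^k\|_2\le1$. The algorithm starts from a vector $\bz^0$ with i.i.d.\ entries of law $p_0$, independent of $\wt H_N$, and computes
\begin{equation}\label{eq:amp}
\begin{aligned}
\bmm^k&=f_k(\bz^0,\dots,\bz^k),\\
\bz^{k+1}&=\nabla\wt H_N(\bmm^k)-\sum_{j=1}^k\xi''\big(\E[M^kM^{j-1}]\big)\,\E\big[\partial_{z^j}f_k(Z^0,\dots,Z^k)\big]\,\bmm^{j-1}.
\end{aligned}
\end{equation}
Its output is $\bsig=\sign(\bmm^\ell)$, with the convention $\sign(0)=1$.

\begin{proposition}[{\cite[Proposition~3.1]{AMS21}}]\label{prop:se}
Suppose $\psi:\R^{\ell+2}\to\R$ satisfies $|\psi(x)-\psi(y)|\le L(1+\|x\|+\|y\|)\|x-y\|$ for some $L$. Then
\[
\frac1N\sum_{i=1}^N\psi(z_i^0,\dots,z_i^{\ell+1})\simeq\E\big[\psi(Z^0,\dots,Z^{\ell+1})\big].
\]
\end{proposition}

We will apply this only when $\psi$ is a product of two Lipschitz functions.

\subsection{Regularity of the Parisi PDE}

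\begin{proposition}[{\cite[Lemmas~6.2 and~6.4]{AMS21}}]\label{prop:reg}
For $\gamma\in\cuL$, the solution $\Phi_\gamma$ of \eqref{eq:pde} is continuous on $[0,1]\times\R$, and is convex and $1$-Lipschitz in $x$. For every $T<1$ and $j\ge1$, the function $\partial_x^j\Phi_\gamma$ is bounded and Lipschitz on $[0,T]\times\R$.
\end{proposition}

The drift in \eqref{eq:sde} is therefore uniformly Lipschitz in space on each $[0,T]$, and it is bounded by the integrable function $\xi''\gamma$. So \eqref{eq:sde} has a unique strong solution, which is continuous on $[0,1]$ and satisfies $\E\sup_t|X_t|<\infty$.

Equation \eqref{eq:pde} holds in time-integrated form. Since $\gamma$ is right-continuous, this equation and its $x$-derivatives hold pointwise for $t<1$ when $\partial_t$ is read as a right derivative. It\^o's formula applies to $\partial_x^j\Phi_\gamma(t,X_t)$ on $[0,T]$ for each $j\ge0$: average the function over the time interval $[t,t+\delta]$, and let $\delta\downarrow0$ using bounded convergence.

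\section{The Main Algorithm}\label{sec:algo}

In this section we prove Theorem~\ref{thm:realize}. Fix $\eta\in(0,1)$ and a spin $S$ satisfying \eqref{eq:profile}.

\subsection{Choosing the Non-Linearities}\label{sub:nonlin}

We prescribe the state evolution first, and then find non-linearities that produce it. For $n$ a power of two, set
\begin{equation}\label{eq:Z}
Z^0=\frac{\lfloor nh\rfloor+U}n,\qquad Z^k=W_{k/n}\quad(1\le k\le n).
\end{equation}
Thus $Z^0$ has a density and $|Z^0-h|\le1/n$. Let $V_k\subset L^2(\cF_{k/n})$ be the space of trigonometric polynomials in $Z^0,\dots,Z^k$, that is, the real span of the variables $\cos(\theta+\sum_{j\le k}\omega_jZ^j)$ with $\theta,\omega_j\in\R$. By uniqueness of Fourier transforms, $V_k$ is dense in $L^2(\sigma(Z^0,\dots,Z^k))$. We use three properties of the spaces $V_0\subset\dots\subset V_n$.
\begin{itemize}
\item[(a)] Each $V_k$ is infinite-dimensional, because $Z^0$ has a density.
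\item[(b)] If $G\in V_n$, then $G_k:=\E[G\mid\cF_{k/n}]$ belongs to $V_k$, because $W$ has independent increments.
\item[(c)] The distance from $S$ to $V_n$ tends to $0$ as $n\to\infty$. This is martingale convergence, since the $\sigma$-fields $\sigma(Z^0,\dots,Z^n)=\sigma(\lfloor nh\rfloor,U,W_{1/n},\dots,W_1)$ increase to $\cF_1$ along powers of two.
\end{itemize}

\begin{lemma}\label{lem:frame}
Let $G\in V_n$, and let $a_0,\dots,a_{n-1}$ be real numbers with $\sum_{j\le k}a_j^2\le\|G_k\|_2^2$ for each $k<n$. Then there are orthonormal $e_0,\dots,e_{n-1}$ with $e_k\in V_k$ and $\E[e_kG]=a_k$.
\end{lemma}

\begin{proof}
Suppose that $e_0,\dots,e_{k-1}$ have been chosen, and let $V'$ be their orthogonal complement in $V_k$. For $j<k$ we have $\E[e_jG_k]=\E[e_jG]=a_j$. Together with (b), this gives
\[
R:=G_k-\sum_{j<k}a_je_j\in V',\qquad \|R\|_2^2=\|G_k\|_2^2-\sum_{j<k}a_j^2\ge a_k^2.
\]
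By (a), $\dim V'\ge2$. So as $e$ ranges over the unit vectors of $V'$, the product $\E[eR]$ takes every value in $[-\|R\|_2,\|R\|_2]$. Choose a unit vector $e_k\in V'$ with $\E[e_kR]=a_k$. Then $\E[e_kG]=\E[e_kG_k]=\E[e_kR]=a_k$.
\end{proof}

\begin{lemma}\label{lem:path}
For some $n\ge1/\eta$ there are $M^k\in V_k$, $0\le k<n$, such that
\begin{equation}\label{eq:path}
\E[M^jM^k]=\frac{(j\wedge k)+1}n\quad(0\le j,k<n),\qquad \E[M^{n-1}S]\ge1-6\eta.
\end{equation}
\end{lemma}

\begin{proof}
By (c), choose $n\ge1/\eta$ and $G\in V_n$ with $\|G-S\|_2\le\eta$. Then $G_k$ is within distance $\eta$ of $\E[S\mid\cF_{k/n}]$, which has norm at most $1$. Hence \eqref{eq:profile} gives
\[
\|G_k\|_2^2\ge\phi_S(k/n)-2\eta\ge\frac{k+1}n-4\eta.
\]
Let $r=\lceil4\eta n\rceil$, so that $r\le5\eta n$. Put $a_k=0$ for $k<r$ and $a_k=n^{-1/2}$ for $k\ge r$. Then $\sum_{j\le k}a_j^2=(k+1-r)_+/n\le\|G_k\|_2^2$, so Lemma~\ref{lem:frame} applies. Define
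\[
M^k=\frac{e_0+\dots+e_k}{\sqrt n}.
\]
Orthonormality gives the first claim. For the second, note that $\E[M^{n-1}G]=(n-r)_+/n\ge1-5\eta$. Since $\|M^{n-1}\|_2=1$, replacing $G$ by $S$ costs at most $\eta$.
\end{proof}

We can now define the algorithm. Write $M^k=f_k(Z^0,\dots,Z^k)$ with $f_k$ a trigonometric polynomial; in particular $f_k$ is smooth and Lipschitz. Draw independent uniform variables $U_1,\dots,U_N$ on $[0,1)$, and set
\[
z_i^0=\frac{\lfloor nh_i\rfloor+U_i}n.
\]
Run \eqref{eq:amp} with the non-linearities $f_0,\dots,f_{n-1}$, and output $\bsig=\sign(\bmm^{n-1})$. Neither $n$ nor the $f_k$ depend on $N$, so this algorithm is efficient.

Its state evolution has exactly the law of \eqref{eq:Z}. Indeed, this holds for $Z^0$ by construction. If it holds up to index $k<n$, then for $i\le j\le k$ the recursion \eqref{eq:se} prescribes the covariance
\[
\xi'\big(\E[M^iM^j]\big)=\xi'\Big(\frac{i+1}n\Big)=\E\big[W_{(i+1)/n}W_{(j+1)/n}\big].
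\]
Since $W$ is a centered Gaussian process independent of $Z^0$, the claim holds up to index $k+1$.

\subsection{Computing the Energy}

The energy of an AMP iterate is its correlation with the next Gaussian variable of the state evolution.

\begin{lemma}\label{lem:energy}
Every AMP algorithm as in Subsection~\ref{sub:amp} satisfies
\[
\frac{\wt H_N(\bmm^\ell)}N\simeq\E[M^\ell Z^{\ell+1}].
\]
\end{lemma}

\begin{proof}
For $1\le j\le\ell$, put $b_j=\E[\partial_{z^j}f_\ell(Z^0,\dots,Z^\ell)]$ and $r_j=\E[M^\ell M^{j-1}]$. Fix $s\in(0,1]$ and replace the last non-linearity $f_\ell$ by $sf_\ell$. The last iterate becomes
\[
\by_s=\nabla\wt H_N(s\bmm^\ell)-\sum_{j=1}^\ell s\,b_j\,\xi''(sr_j)\,\bmm^{j-1},
\]
and its state evolution variable $Y_s$ satisfies $\E[Y_sZ^j]=\xi'(sr_j)$ for $1\le j\le\ell$. Gaussian integration by parts, conditionally on $Z^0$, gives
\begin{equation}\label{eq:stein}
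\E[M^\ell Y_s]=\sum_{j=1}^\ell b_j\,\xi'(sr_j).
\end{equation}
Therefore, by Proposition~\ref{prop:se},
\[
\frac{\de}{\de s}\frac{\wt H_N(s\bmm^\ell)}N=\la\bmm^\ell,\nabla\wt H_N(s\bmm^\ell)\ra_N
\simeq\sum_{j=1}^\ell b_j\big(\xi'(sr_j)+sr_j\xi''(sr_j)\big)
=\frac{\de}{\de s}\sum_{j=1}^\ell s\,b_j\,\xi'(sr_j).
\]
Since $\|\bmm^\ell\|_N\simeq\|M^\ell\|_2\le1$, Proposition~\ref{prop:grad} shows that, with probability tending to $1$, the left side is bounded by $K\rho$ in absolute value for all $s$. By bounded convergence we may integrate over $s\in[0,1]$. This yields $\wt H_N(\bmm^\ell)/N\simeq\sum_jb_j\xi'(r_j)$, which equals $\E[M^\ell Z^{\ell+1}]$ by the case $s=1$ of \eqref{eq:stein}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Consider the algorithm of Subsection~\ref{sub:nonlin}, and write $M=M^{n-1}$ and $\bmm=\bmm^{n-1}$. Since $Z^n=W_1$, Lemma~\ref{lem:energy} and Proposition~\ref{prop:se} give
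\begin{equation}\label{eq:value}
\la\bz^0,\bmm\ra_N+\frac{\wt H_N(\bmm)}N\simeq\E[M(Z^0+W_1)].
\end{equation}
We have $\|\bmm\|_N\simeq\|M\|_2=1$. From $|S|\le1$ and \eqref{eq:path} we obtain
\[
\|M-S\|_2^2\le2-2\,\E[MS]\le12\eta,\qquad
\|\bsig-\bmm\|_N^2\simeq\E\big[(|M|-1)^2\big]\le2-2\,\E[MS]\le12\eta.
\]
Thus the right side of \eqref{eq:value} differs from $\cE(S)$ by at most $\sqrt{12\eta}\,\|h+W_1\|_2+1/n$. Let $\bh=(h_1,\dots,h_N)$. By Proposition~\ref{prop:grad}, with probability tending to $1$ the left side differs from $H_N(\bsig)/N$ by at most
\[
(K+\|\bh\|_N)\,\|\bsig-\bmm\|_N+\|\bmm\|_N/n.
\]
Finally $\|\bh\|_N\simeq\|h\|_2$ and $1/n\le\sqrt\eta$. The theorem follows with $C=4(K+\|h\|_2+\|h+W_1\|_2)+2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:parisi}

It remains to find a suitable spin. For $\gamma\in\cuL$ and $t<1$, set $S_t=\partial_x\Phi_\gamma(t,X_t)$ and $u_t=\partial_{xx}\Phi_\gamma(t,X_t)$. It\^o's formula and \eqref{eq:pde} give
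\begin{equation}\label{eq:ito}
\de\Phi_\gamma(t,X_t)=\tfrac12\xi''(t)\gamma(t)S_t^2\,\de t+S_t\,\de W_t,\qquad \de S_t=u_t\,\de W_t.
\end{equation}
In particular $(S_t)_{t<1}$ is a martingale with values in $[-1,1]$. Its limit $S^\gamma=\lim_{t\uparrow1}S_t$ is a spin, and $S_t=\E[S^\gamma\mid\cF_t]$.

\begin{lemma}\label{lem:parisi}
For every $\gamma\in\cuL$,
\[
\Par(\gamma)=\cE(S^\gamma)+\frac12\int_0^1\xi''(t)\gamma(t)\big(\phi_{S^\gamma}(t)-t\big)\,\de t.
\]
\end{lemma}

\begin{proof}
Let $J=\int_0^1\xi''(t)\gamma(t)\phi_{S^\gamma}(t)\,\de t$. We compute $\E|X_1|$ in two ways. Integrating the first identity in \eqref{eq:ito}, taking expectations and letting $t\uparrow1$ gives, by dominated convergence,
\[
\E|X_1|=\E[\Phi_\gamma(0,h)]+J/2.
\]
Next, convexity implies $\Phi_\gamma(t,X_t)\le\Phi_\gamma(t,0)+S_tX_t$. Letting $t\uparrow1$ gives $|X_1|\le S^\gamma X_1$, which must be an equality because $|S^\gamma|\le1$. Using \eqref{eq:sde} and $\E[S^\gamma S_t]=\phi_{S^\gamma}(t)$, we find
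\[
\E|X_1|=\E[S^\gamma X_1]=\cE(S^\gamma)+J.
\]
Hence $\E[\Phi_\gamma(0,h)]=\cE(S^\gamma)+J/2$. Substituting this into \eqref{eq:P} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma=\gamma_*$, $S=S^{\gamma_*}$ and $\phi=\phi_S$. By optimizability, $\gamma_*=0$ on $[0,q)$ and $\phi(t)=t$ on $[q,1)$. So the integral in Lemma~\ref{lem:parisi} vanishes, and $\cE(S)=\Par(\gamma_*)$.

We claim that $\phi(t)\ge t$ on $[0,1]$. The case $t=1$ follows from monotonicity of $\phi$, so only $t<q$ needs an argument. By \eqref{eq:ito} and Proposition~\ref{prop:reg}, $\phi$ is continuously differentiable on $[0,1)$, with
\[
\phi'(t)=\xi''(t)\,\E[u_t^2].
\]
On $[0,q)$ we have $X_t=h+W_t$ and the equation \eqref{eq:pde} is linear. Thus $\partial_{xx}\Phi_{\gamma_*}$ also solves it there, and $(u_t)_{t\le q}$ is a bounded martingale. It follows that $\E[u_t^2]$ is non-decreasing on $[0,q]$, as is $\xi''$. Hence $\phi'(t)\le\phi'(q)=1$ for $t\le q$. Since $\phi(q)=q$, the claim follows.

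Now apply Theorem~\ref{thm:realize} to $S$, with $\eta$ so small that $C\sqrt\eta\le\varepsilon$.
\end{proof}

\section{Models Without a Minimizer}\label{sec:dual}

This section proves Theorem~\ref{thm:alg} and is not needed for Theorem~\ref{thm:main}. When no optimizable function is available, a separating hyperplane argument provides the spin.

\begin{lemma}\label{lem:dual}
For every real $A<\ALG$ and every integer $d\ge1$, there is a spin $S$ with $\cE(S)>A$ and $\phi_S(t)\ge t-3/d$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
For $1\le i\le d$, let $I_i=[\frac{i-1}d,\frac id)$ and $\gamma_i=2\cdot\mathbf 1_{I_i}/\int_{I_i}\xi''(t)\,\de t$. Then
\[
D_i(S)=\frac12\int_0^1\xi''(t)\gamma_i(t)\big(\phi_S(t)-t\big)\,\de t
\]
is a weighted average of $\phi_S(t)-t$ over $I_i$. Let $\mathcal K\subset\R^{d+1}$ be the set of vectors $(\cE(S),D_1(S),\dots,D_d(S))$ as $S$ ranges over all spins.

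The set $\mathcal K$ is convex. To see this, take spins $S=F(h,U,W)$ and $S'=F'(h,U,W)$ and a number $\theta\in(0,1)$. Define a new spin to be $F(h,U/\theta,W)$ if $U<\theta$, and $F'(h,\frac{U-\theta}{1-\theta},W)$ otherwise. Its energy is $\theta\cE(S)+(1-\theta)\cE(S')$. Since $U$ is $\cF_0$-measurable, its profile is $\theta\phi_S+(1-\theta)\phi_{S'}$.

Suppose that $\mathcal K$ is disjoint from the orthant $(A,\infty)\times(-1/d,\infty)^d$. Separating these convex sets gives $\lambda_0,\dots,\lambda_d\ge0$, not all zero, such that every spin satisfies
\begin{equation}\label{eq:sep}
\lambda_0\cE(S)+\sum_{i=1}^d\lambda_iD_i(S)\le\lambda_0A-\frac1d\sum_{i=1}^d\lambda_i.
\end{equation}
The constant spin $S=1$ has $D_i(S)\ge0$ for all $i$. This forces $\lambda_0>0$, so we may take $\lambda_0=1$. The step function $\gamma=\sum_{i=1}^d\lambda_i\gamma_i$ belongs to $\cuL$. By Lemma~\ref{lem:parisi}, the left side of \eqref{eq:sep} equals $\Par(\gamma)$ when $S=S^\gamma$. Thus $\Par(\gamma)\le A<\ALG$, a contradiction.

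Consequently some spin has $\cE(S)>A$ and $D_i(S)>-1/d$ for all $i$. Since $\phi_S$ is non-decreasing,
\[
\phi_S(i/d)\ge D_i(S)+\frac{i-1}d>\frac{i-2}d\qquad(1\le i\le d).
\]
Also $\phi_S(0)\ge0$. Taking $i=\lfloor td\rfloor$ gives $\phi_S(t)\ge t-3/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We have $\ALG\le\Par(0)<\infty$, and we may assume $\ALG>-\infty$. Choose $d>3$ with $C\sqrt{3/d}\le\varepsilon/2$, where $C$ is the constant of Theorem~\ref{thm:realize}. Let $S$ be the spin given by Lemma~\ref{lem:dual} for $A=\ALG-\varepsilon/2$. Applying Theorem~\ref{thm:realize} to $S$ with $\eta=3/d$ completes the proof.
\end{proof}

{\footnotesize
\begin{thebibliography}{HCKO26}

\bibitem[AC15]{AC15}
A.~Auffinger and W.-K.~Chen.
The Parisi formula has a unique minimizer.
\emph{Comm. Math. Phys.} 335, 2015.

\bibitem[AC17]{AC17}
A.~Auffinger and W.-K.~Chen.
Parisi formula for the ground state energy in the mixed $p$-spin model.
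\emph{Ann. Probab.} 45, 2017.

\bibitem[AMS21]{AMS21}
A.~El Alaoui, A.~Montanari, and M.~Sellke.
Optimization of mean-field spin glasses.
\emph{Ann. Probab.} 49, 2021. arXiv:2001.00904.

\bibitem[Bol14]{Bol14}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model.
\emph{Comm. Math. Phys.} 325, 2014.

\bibitem[BSZ20]{BSZ20}
G.~Ben Arous, E.~Subag, and O.~Zeitouni.
Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime.
\emph{Comm. Pure Appl. Math.} 73, 2020.

\bibitem[CGK$^+$26]{CGK26}
H.-B.~Chen, A.~Guionnet, J.~Ko, B.~Lacroix-A-Chez-Toine, and J.-C.~Mourrat.
One-sided large deviations for the ground-state energy of spin glasses.
arXiv:2603.06368, 2026.

\bibitem[CHL18]{CHL18}
W.-K.~Chen, M.~Handschy, and G.~Lerman.
On the energy landscape of the mixed even $p$-spin model.
\emph{Probab. Theory Related Fields} 171, 2018.

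\bibitem[HCKO26]{HCKO26}
D.~Herman, S.~Chakrabarti, J.~L.~Kim, and G.~Ozgul.
A fully polynomial approximation algorithm for the Sherrington--Kirkpatrick model.
arXiv:2611.05446, 2026.

\bibitem[HS24]{HS24}
B.~Huang and M.~Sellke.
Optimization algorithms for multi-species spherical spin glasses.
\emph{J. Stat. Phys.} 191, 2024. arXiv:2308.09672.

\bibitem[HS25]{HS25}
B.~Huang and M.~Sellke.
Tight Lipschitz hardness for optimizing mean field spin glasses.
\emph{Comm. Pure Appl. Math.} 78, 2025. arXiv:2110.07847.

\bibitem[HSS26]{HSS26}
B.~Huang, M.~Sellke, and N.~Sun.
Algorithmic threshold for high-dimensional projection pursuit I: general theory.
arXiv:2608.29416, 2026.

\bibitem[JP24]{JP24}
C.~Jones and L.~Pesenti.
Fourier analysis of iterative algorithms.
arXiv:2404.07881, 2024.

\bibitem[JSS24]{JSS24}
D.~Jekel, J.~S.~Sandhu, and J.~Shi.
Potential Hessian ascent: the Sherrington--Kirkpatrick model.
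arXiv:2408.02360, 2024.

\bibitem[Mon19]{Mon19}
A.~Montanari.
Optimization of the Sherrington--Kirkpatrick Hamiltonian.
In \emph{Proceedings of FOCS}, 2019. arXiv:1812.10897.

\bibitem[Mon26]{Mon26}
A.~Montanari.
Spin glass concepts in computer science, statistics, and learning.
arXiv:2602.23326, 2026.

\bibitem[Mou23]{Mou23}
J.-C.~Mourrat.
Un-inverting the Parisi formula.
arXiv:2308.10715, 2023.

\bibitem[Mou25]{Mou25}
J.-C.~Mourrat.
Spin glasses and the Parisi formula.
arXiv:2510.01054, 2025.

\bibitem[MZ24]{MZ24}
A.~Montanari and K.~Zhou.
Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?
arXiv:2406.02970, 2024.

\bibitem[Sel24]{Sel24}
M.~Sellke.
Optimizing mean field spin glasses with external field.
\emph{Electron. J. Probab.} 29, 2024. arXiv:2105.03506.

\bibitem[Sub21]{Sub21}
E.~Subag.
Following the ground states of full-RSB spherical spin glasses.
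\emph{Comm. Pure Appl. Math.} 74, 2021.

\end{thebibliography}
}

\end{document}
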